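\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf\Large Rank and cardinality regularized robust PCA with missing entries:\\ approximation schemes and lower bounds at fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust principal component analysis with missing entries can be modeled as a least squares problem with rank and $\ell_0$ penalties. We study the cost of solving this model globally, for a fixed rank bound and positive penalties, with no incoherence or noise assumption. For every fixed $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-approximation algorithm that keeps the rank bound. Its running time is quasi-polynomial when the triangular submatrices of the observation pattern have bounded or polylogarithmic size. In the bounded case it is polynomial for the outlier-free and noise-free models. When the entries of an $n\times n$ matrix of polynomial bit length are observed independently with probability $p$, the running time is $\exp(O(p^{-1}\log^5n))$ with high probability. We also prove two lower bounds under the randomized exponential time hypothesis, for data that may depend on the random pattern. For $p=n^{-\gamma}$ with $0<\gamma<1$ and small $\varepsilon$, the time $\exp(n^{\gamma+o(1)})$ is optimal, already at rank one. For every constant $p<1$, no polynomial-time algorithm achieves a constant factor at rank four.
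\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) separates a data matrix into a low-rank part, a sparse part and small dense noise. In applications such as collaborative filtering, the data $M\in\R^{m\times n}$ are known only on a set $\Omega\subseteq[m]\times[n]$, which we call the observation pattern. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and let $d$ be a bound on the rank. Li, Bian and Toh \cite{LBT} study a rank and $\ell_0$ regularized model for this task. With the squared loss and no box constraint, it reads
\begin{equation}\label{L}\tag{L}
\min_{Z,S:\ \rank(Z)\le d}\ F_0(Z,S):=\tfrac12\|\mathcal P_\Omega(Z+S-M)\|_F^2+2\lambda\rank(Z)+\beta\|S\|_0 .
\end{equation}
Its outlier-free version is the matrix completion problem
\begin{equation}\label{MC}\tag{MC}
\min_{Z:\ \rank(Z)\le d}\ \tfrac12\|\mathcal P_\Omega(Z-M)\|_F^2+2\lambda\rank(Z),
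\end{equation}
and its noise-free version is the ideal RPCA model with a rank bound,
\begin{equation}\label{I}\tag{I}
\min_{Z,S:\ \rank(Z)\le d}\ \rank(Z)+\alpha\|S\|_0,\quad\text{s.t. }\mathcal P_\Omega(Z+S-M)=0 .
\end{equation}
Throughout, the data are rational and $\lambda,\beta,\alpha$ are positive rationals. Optimal values are understood as infima, since problems of this kind need not have minimizers \cite{TTV}.
\medskip

It is shown in \cite{LBT} that (\ref{L}) is equivalent to a column-sparse factorization problem, and that accumulation points of a proximal gradient method yield stationary points of (\ref{L}). Stationarity gives no bound on the objective value relative to the optimum. Recovery theorems such as \cite{CLMW} give global conclusions, but they combine random sampling with incoherence and a model for the errors. For unrestricted patterns and data, low-rank completion is NP-hard \cite{GG,HMRW}. In this paper, we will ask how much the pattern alone contributes to tractability. In particular, what does it cost to solve (\ref{L}) globally when $\Omega$ is random and the data are arbitrary?
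\medskip

For fully observed matrices, rank-one RPCA is NP-hard \cite{GV}, but polynomial-time approximation schemes are known at fixed rank for various entrywise $\ell_p$ losses \cite{ABH,Ban} and for the $\ell_0$ loss \cite{CA}. General robust losses are treated in \cite{SWZ}, with a larger rank and a larger approximation factor. With missing entries, the scheme of Razenshteyn, Song and Woodruff \cite{RSW} for the squared loss takes time exponential in the rank of the weight matrix, here the $0/1$ matrix of $\Omega$. Musco, Musco and Woodruff \cite{MMW} treat patterns of small communication complexity, and their main bounds have an additive error and a larger rank. Neither parameter is small for a random pattern. In this paper, we will use a combinatorial parameter which never exceeds the rank of the pattern, and which is only logarithmic for random patterns of constant density.
\medskip

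Our algorithm follows the strategy of \cite{Ban,RSW}, in which a sketch of one factor is treated as an unknown. The sketch is obtained by sensitivity sampling \cite{LS}, as in active regression \cite{MMWY}. The difficulty is that each column of $M$ observes a different set of rows, so one small sample has to serve $n$ regression problems with different design matrices. A trade-off between density and time similar to ours is known for Boolean constraint satisfaction \cite{FLP}. Density alone cannot help here, because any instance can be padded with observed zeros without changing its optimal value.
\medskip

The main contributions, for fixed $d$ and $\varepsilon$, are as follows.
\begin{itemize}
\item[(i)] Bound the total sensitivity of the rows, simultaneously for all columns, in terms of the largest triangular or unobserved submatrix of $\Omega$ (Theorem \ref{sens}).
\item[(ii)] Give a deterministic $(1+\varepsilon)$-approximation algorithm for (\ref{L}), (\ref{MC}) and (\ref{I}) on arbitrary data (Theorem \ref{main}). If the triangular submatrices of $\Omega$ have bounded size, it is polynomial for (\ref{MC}) and (\ref{I}) and quasi-polynomial for (\ref{L}). On random $n\times n$ patterns of density $p$ and inputs of polynomial length, it takes time $\exp(O(p^{-1}\log^5 n))$ with high probability.
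\item[(iii)] Prove that the exponent $p^{-1}$ is optimal for (\ref{L}), up to a factor $n^{o(1)}$, when $p=n^{-\gamma}$, $0<\gamma<1$, $d=1$ and $\varepsilon$ is small (Theorem \ref{low1}).
\item[(iv)] Prove that, for every constant $p<1$ and $d=4$, no constant factor can be achieved for (\ref{L}) or (\ref{MC}) in time $n^{o(\log\log n)}$ (Theorem \ref{low2}). Thus the complexity is superpolynomial and at most quasi-polynomial even when only one percent of the entries are missing at random.
\end{itemize}
The bounds in (iii) and (iv) assume the randomized exponential time hypothesis and allow the data to depend on the pattern.
\medskip

Section \ref{s2} studies the observation pattern. Section \ref{s3} presents the algorithm and its analysis. Section \ref{s4} proves the lower bounds, and Section \ref{s5} concludes.
\medskip

\textbf{Notations:} Let $[n]:=\{1,\ldots,n\}$ and $\Omega_j:=\{i:(i,j)\in\Omega\}$. We assume $\Omega\ne\emptyset$. The bit length of the input is $N\ge mn$. The rows of factors $U,V$ are $u_i,v_j$. In Sections \ref{s2} and \ref{s3}, the constant $C$ and the constants in $O(\cdot)$ depend only on $d$ and the accuracy. Define
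\[
\rho_{\rm L}(x):=\min\{x^2/2,\beta\},\qquad \rho_{\rm MC}(x):=x^2/2,\qquad \rho_{\rm I}(x):=\alpha\,\mathbf 1[x\ne0].
\]
After minimizing over $S$ entry by entry, each of the three problems becomes
\begin{equation}\label{red}
\min_{\rank(Z)\le d}\ \Psi(Z)+\mu\rank(Z),\qquad \Psi(Z):=\sum_{(i,j)\in\Omega}\rho(M_{ij}-Z_{ij}),
\end{equation}
with the corresponding loss $\rho$ and with $\mu=2\lambda$ or $\mu=1$. Each loss is even and nondecreasing in $|x|$, vanishes only at $0$, and satisfies
\begin{equation}\label{loss}
\sqrt{\rho(x+y)}\le\sqrt{\rho(x)}+\sqrt{\rho(y)},\qquad \rho(ax)\ge\min\{1,a^2\}\rho(x).
\end{equation}

\section{Properties of the observation pattern}\label{s2}
In this section, we introduce two parameters of $\Omega$ and show that they limit how many rows can be important to the columns.

\begin{definition}
A sequence $(i_1,j_1),\ldots,(i_k,j_k)\in\Omega$ is called triangular if $(i_a,j_b)\notin\Omega$ for all $a<b$. Let $t=t(\Omega)$ be the largest length of a triangular sequence. Let $h=h(\Omega)$ be the largest $k\ge0$ such that some $k\times k$ submatrix has no observed entry.
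\end{definition}

The parameter $t$ appears in coding theory as the visible rank \cite{AG}. It is at most the rank of any matrix with support $\Omega$. Splitting a triangular sequence in half gives $t\le2h+1$. If every row misses at most $q$ entries, or the missing entries are covered by $q$ rows and columns, then $h\le q$. If the missing entries form the incidence matrix of a projective plane, then $h=1$, although about $n^{3/2}$ entries are missing.

First, we show that a low-rank matrix with unit diagonal has a large submatrix without small entries. This is in the spirit of \cite{APPRS}, and the proof uses a variant of Forster's normalization \cite{Forster}. Put $\eta:=1/(9d)$.

\begin{proposition}\label{bic}
There is $\kappa=\kappa(d)\in(0,1)$ with the following property. For every $A\in\R^{k\times k}$ with unit diagonal and rank at most $d$, there are $X,Y\subseteq[k]$ with $|X|,|Y|\ge\kappa k$ and $|A_{xy}|\ge\eta$ for all $(x,y)\in X\times Y$.
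\end{proposition}
\begin{proof}
Let $r=\rank(A)$ and write $A_{xy}=\ip{a_x}{b_y}$, where both families span $\R^r$. The function
\[
T\mapsto\sum_{x=1}^k\big(\log(1+\|Ta_x\|^2)+\log(1+\|T^{-\T}b_x\|^2)\big)
\]
on invertible matrices tends to infinity with $\|T\|+\|T^{-1}\|$, so it has a minimizer. After changing the factorization, we may assume that the identity is a minimizer. Write $\hat a:=a/\sqrt{1+\|a\|^2}$. The first-order condition is
\[
\sum_x\hat a_x\hat a_x^\T=\sum_x\hat b_x\hat b_x^\T=:G .
\]
Since $\|a_x\|\|b_x\|\ge1$, we have $\|\hat a_x\|^2+\|\hat b_x\|^2\ge1$. Hence $\operatorname{tr}G\ge k/2$, and
\[
\sum_{x,y}\ip{\hat a_x}{\hat b_y}^2=\operatorname{tr}G^2\ge k^2/(4d).
\]
Each term is at most $1$. Therefore at least $k^2/(8d)$ pairs satisfy $|\ip{\hat a_x}{\hat b_y}|\ge(8d)^{-1/2}\ge3\eta$.

Partition the unit ball into at most $P=P(d)$ cells of diameter at most $\eta$, and put $\kappa:=1/(8dP^2)$. Some ordered pair of cells contains at least $\kappa k^2$ of these pairs $(\hat a_x,\hat b_y)$. Let $X$ index the $\hat a_x$ in the first cell and $Y$ the $\hat b_y$ in the second. Then $|X|,|Y|\ge\kappa k$, and $|A_{xy}|\ge|\ip{\hat a_x}{\hat b_y}|\ge3\eta-2\eta$ on $X\times Y$.
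\end{proof}

Define
\begin{equation}\label{gdef}
g=g(\Omega):=\min\{h+1,\ t^\chi\},\qquad\chi:=\lceil\log_2(4/\kappa)\rceil .
\end{equation}

\begin{proposition}\label{lad}
Let $(i_1,j_1),\ldots,(i_k,j_k)\in\Omega$, and let $A\in\R^{k\times k}$ have unit diagonal and rank at most $d$. If $|A_{ab}|<\eta$ whenever $a\ne b$ and $(i_a,j_b)\in\Omega$, then $k\le Cg$.
\end{proposition}
\begin{proof}
Let $Q\subseteq[k]$ with $|Q|\ge4/\kappa$. Apply Proposition \ref{bic} to the principal submatrix on $Q$ and pass to disjoint subsets. This gives disjoint $X,Y\subseteq Q$ of size $\lfloor\kappa|Q|/2\rfloor\ge\kappa|Q|/4$ such that
\begin{equation}\label{hole}
(i_a,j_b)\notin\Omega\quad\text{for all }a\in X,\ b\in Y.
\end{equation}

No row or column occurs more than $d$ times in the sequence. Otherwise, $A$ would have a strictly diagonally dominant principal submatrix of order $d+1$. So if $k\ge4/\kappa$, then (\ref{hole}) with $Q=[k]$ gives $h\ge\kappa k/(4d)$. In all cases, $k\le4d(h+1)/\kappa$.

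Next, every $Q$ with $|Q|\ge(4/\kappa)^l$ contains a triangular sequence of length $2^l$. This is clear for $l=0$. For $l\ge1$, by (\ref{hole}) we can follow a triangular sequence from $X$ with one from $Y$. Taking $l=\lfloor\log_2t\rfloor+1$, we get $k<(4/\kappa)^l\le(2t)^\chi$.
\end{proof}

For vectors $u_1,\ldots,u_m\in\R^d$, define
\begin{equation}\label{sdef}
E_j(w):=\sum_{i\in\Omega_j}\rho(\ip{u_i}{w}),\qquad
\sigma_i:=\sup\Big\{\frac{\rho(\ip{u_i}{w})}{E_j(w)}:\ (i,j)\in\Omega,\ E_j(w)>0\Big\},
\end{equation}
where $\sup\emptyset:=0$. The supremum is over both $w$ and $j$. Thus $\sigma_i$ is the largest sensitivity that row $i$ has in any column.

\begin{theorem}\label{sens}
For all $u_1,\ldots,u_m\in\R^d$, one has $\sum_i\sigma_i\le Cg$ if $\rho\in\{\rho_{\rm MC},\rho_{\rm I}\}$, and $\sum_i\sigma_i\le Cg\log(2m)$ if $\rho=\rho_{\rm L}$.
\end{theorem}
\begin{proof}
For each $i$ with $\sigma_i>0$, choose $(j_i,w_i)$ at which the ratio in (\ref{sdef}) has a value $s_i\ge\sigma_i/2$. On these indices, the matrix $A_{li}:=\ip{u_l}{w_i}/\ip{u_i}{w_i}$ has unit diagonal and rank at most $d$.

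Let $H$ be a set of such indices, and let $\gamma_i>0$ for $i\in H$. Put
\[
D_i:=\{l\in H\setminus\{i\}:\ l\in\Omega_{j_i},\ |A_{li}|\gamma_i/\gamma_l\ge\eta\}.
\]
We claim that, for $\Delta\ge1$,
\begin{equation}\label{claim}
\sum_{l\in D_i}s_l\le\Delta\ \ \text{for all }i\in H\quad\Longrightarrow\quad\sum_{i\in H}s_i\le C\Delta g .
\end{equation}
Indeed, mark each $i\in H$ independently with probability $s_i/(2\Delta)$, and retain a marked $i$ if no member of $D_i$ is marked. Then $i$ is retained with probability at least $s_i/(4\Delta)$. The retained entries $(i,j_i)$ and the matrix $(A_{li}\gamma_i/\gamma_l)$ satisfy the conditions of Proposition \ref{lad}. So at most $Cg$ indices are retained, and taking expectations proves (\ref{claim}).

For $\rho_{\rm MC}$, we have $\sum_{l\in\Omega_{j_i}}A_{li}^2\le1/s_i$. Let $H$ contain all indices and take $\gamma_i=\sqrt{s_i}$. Each $l\in D_i$ has $s_l\le\eta^{-2}s_iA_{li}^2$, so (\ref{claim}) applies with $\Delta=\eta^{-2}$.

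For $\rho_{\rm I}$, at most $1/s_i$ indices $l\in\Omega_{j_i}$ have $A_{li}\ne0$. Let $H$ contain all indices and take $\gamma_i=s_i^q$, with $q$ so large that $|A_{li}|(s_i/s_l)^q<\eta$ whenever $s_l>s_i$. Then (\ref{claim}) applies with $\Delta=1$.

For $\rho_{\rm L}$, (\ref{loss}) gives $\sum_{l\in\Omega_{j_i}}\min\{1,A_{li}^2\}\le1/s_i$. Take $\gamma_i=1$ and $H=\{i:2^{-a-1}<s_i\le2^{-a}\}$ for an integer $a\ge0$. Then $|D_i|\le\eta^{-2}/s_i$, so (\ref{claim}) applies with $\Delta=2\eta^{-2}$. The indices with $s_i>1/m$ lie in $O(\log(2m))$ such sets, and the others contribute at most $1$ to $\sum_is_i$.
\end{proof}

\section{Approximation scheme for problems (\ref{L}), (\ref{MC}) and (\ref{I})}\label{s3}
In this section, we show that a few rows of one factor determine a nearly optimal second factor. We then search over these rows by real algebraic methods.

\subsection{A common sample for all columns}
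We use two known sampling bounds. Let $\mathcal F$ be a class of functions on a finite probability space, with pseudo-dimension at most $D\ge1$. Let $\hat\E$ denote the average over $s$ independent samples.
\begin{itemize}
\item[(S1)] \cite{LLS}. Suppose the functions take values in $[0,1]$, and let $a,b\in(0,1]$. There is an absolute constant $c$ such that, if $s\ge c\,a^{-2}b^{-1}D\log(2/b)$, then with probability at least $3/4$ all $f\in\mathcal F$ satisfy $|\hat\E f-\E f|\le a(\hat\E f+\E f+b)$.
\item[(S2)] \cite[Theorems 2.6.7 and 2.14.1]{VW}. If $|f|\le F$ for all $f\in\mathcal F$, then the expectation of $\sup_f|\hat\E f-\E f|^2$ is at most $cD\,\E F^2/s$, for an absolute constant $c$.
\end{itemize}
Let $K_0:=2g$ for (\ref{MC}) and (\ref{I}), and $K_0:=2g\log_2(2m)$ for (\ref{L}). Put
\begin{equation}\label{size}
\nu:=1+\min\{t,\log_2n\},\qquad s:=\lceil C\nu K_0\log K_0\rceil .
\end{equation}

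\begin{proposition}\label{samp}
Let $\xi\in(0,1/4]$, and let $C$ in (\ref{size}) be large enough in terms of $d$ and $\xi$. For any $r\le d$, $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$, there are rows $i_1,\ldots,i_s\in[m]$ and weights $\omega_1,\ldots,\omega_s\in[m]$ with the following property. Put
\[
\psi_j(v):=\sum_{l:\ i_l\in\Omega_j}\omega_l\,\rho(M_{i_lj}-\ip{u_{i_l}}{v}).
\]
If $\delta'\ge0$ and $V'$ satisfies $\psi_j(v'_j)\le(1+\xi)\psi_j(v_j)+\delta'$ for all $j$, then
\[
\Psi(UV'^\T)\le(1+25\xi)\Psi(UV^\T)+2n\delta' .
\]
\end{proposition}
\begin{proof}
Let $\tilde\sigma_i$ be the smallest integer power of $2$ that is at least $\max\{\sigma_i,1/m\}$, and put $K:=\sum_i\tilde\sigma_i$. By Theorem \ref{sens}, $1\le K=O(K_0)$, so we may assume $K\le s$. Draw $i_1,\ldots,i_s$ independently from the distribution $\pi_i:=\tilde\sigma_i/K$, and set $\omega_l:=1/\tilde\sigma_{i_l}$.

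Put $R:=M-UV^\T$ on $\Omega$, $c_j:=\sum_{i\in\Omega_j}\rho(R_{ij})$ and $c:=\sum_jc_j=\Psi(UV^\T)$. Define
\[
\phi_{ij}(w):=\rho(R_{ij}-\ip{u_i}{w})-\rho(R_{ij})-\rho(\ip{u_i}{w}),\qquad G_j(w):=\sum_{i\in\Omega_j}\phi_{ij}(w).
\]
Replacing $v_j$ by $v_j+w$ changes $\Psi$ by $E_j(w)+G_j(w)$. By (\ref{loss}),
\begin{equation}\label{cross}
|\phi_{ij}(w)|\le2\sqrt{\rho(R_{ij})\,\rho(\ip{u_i}{w})}.
\end{equation}
Let $\hat E_j$ and $\hat G_j$ be the unbiased estimates of $E_j$ and $G_j$ in which sample $l$ has weight $K\omega_l/s$. If $E_j(w)=0$, then all four quantities vanish at $w$.

First, consider the functions
\[
i\mapsto\mathbf 1[i\in\Omega_j]\,\frac{\rho(\ip{u_i}{w})}{\tilde\sigma_iE_j(w)},\qquad j\in[n],\ E_j(w)>0 .
\]
They take values in $[0,1]$ and have mean $1/K$ under $\pi$. We bound their pseudo-dimension. The family $\{\Omega_j\}$ has VC dimension at most $\nu$, since a shattered set yields a triangular sequence of the same size. By Sauer's lemma, it has at most $(ek/\nu)^\nu$ traces on $k\ge\nu$ points. Treat $1/E_j(w)$ as one more free real parameter. For a fixed trace, the comparisons with $k$ thresholds are decided by the signs of $O(k)$ polynomials of degree at most $3$ in at most $d+1$ variables. These polynomials have at most $(Ck)^{d+1}$ sign vectors \cite{BPR}. Shattering therefore requires $2^k\le(ek/\nu)^\nu(Ck)^{d+1}$, so the pseudo-dimension is $O(\nu)$. By (S1) with $a=\xi/4$ and $b=1/K$, with probability at least $3/4$,
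\begin{equation}\label{ev1}
|\hat E_j(w)-E_j(w)|\le\xi E_j(w)\quad\text{for all }j,w.
\end{equation}

Next, fix $j$ and consider the functions $i\mapsto\mathbf 1[i\in\Omega_j]\,\phi_{ij}(w)/(\pi_i\sqrt{E_j(w)})$. The same count shows that their pseudo-dimension is $O(1)$. By (\ref{cross}), they are bounded on $\Omega_j$ by $2\sqrt{\rho(R_{ij})\tilde\sigma_i}/\pi_i$, and this envelope has second moment $4Kc_j$. Put $\Delta_j:=\sup_w|\hat G_j(w)-G_j(w)|/\sqrt{E_j(w)}$, over $w$ with $E_j(w)>0$. By (S2), $\E\Delta_j^2=O(Kc_j/s)$, which is at most $\xi^2c_j/4$. By Markov's inequality, each of
\begin{equation}\label{ev2}
\sum_j\Delta_j^2\le\xi^2c,\qquad\frac Ks\sum_j\psi_j(v_j)\le4c
\end{equation}
holds with probability at least $3/4$. Fix a sample that satisfies (\ref{ev1}) and (\ref{ev2}).

Now let $w_j:=v'_j-v_j$, $E:=\sum_jE_j(w_j)$ and $G:=\sum_jG_j(w_j)$. The assumption on $V'$ and (\ref{ev2}) give
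\[
\sum_j\big(\hat E_j(w_j)+\hat G_j(w_j)\big)\le b_0:=4\xi c+n\delta' .
\]
By (\ref{cross})--(\ref{ev2}) and the Cauchy--Schwarz inequality,
\[
E+G\le\xi E+\xi\sqrt{cE}+b_0,\qquad|G|\le2\sqrt{cE}.
\]
It follows that $\frac34E\le\frac94\sqrt{cE}+b_0\le\frac14E+\frac{81}{16}c+b_0$, and hence $E\le11c+2b_0$. Finally,
\[
\Psi(UV'^\T)-c=E+G\le\xi\big(\tfrac32E+\tfrac12c\big)+b_0\le17\xi c+2b_0=25\xi c+2n\delta'.\qedhere
\]
\end{proof}

\subsection{The algorithm}
Fix $\varepsilon\in(0,1)$, which we may take to be rational. Put $\xi:=\varepsilon/40$, $\delta:=\min\{\varepsilon\mu,1\}$ and $\delta_0:=\delta/(8smn)$.

We first replace $\rho$ by a step function. For $\rho_{\rm I}$, let $\mathcal T:=\{0\}$. For the other two losses, let $\mathcal T$ consist of the numbers $(1+\xi/3)^a\delta_0$, $a=0,1,\ldots$, up to the first one, $\tau$, with $\tau^2/2>2\Psi(0)+1$. Let $\bar\rho(x)$ be the value of $\rho$ at the smallest member of $\mathcal T$ that is at least $|x|$. If there is none, let $\bar\rho(x):=\sup\rho$, which may be infinite. Then $\rho\le\bar\rho$, and
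\begin{equation}\label{step}
\bar\rho(x)\le(1+\xi)\rho(x)+\delta_0\quad\text{whenever }\rho(x)\le2\Psi(0)+1 .
\end{equation}
Define $\bar\Psi$ as $\Psi$, with $\bar\rho$ in place of $\rho$.

Given data $(a_l,b_l)\in\R^r\times\R$, call $v\in\R^r$ a \emph{basic point} if it solves a nonsingular system of $r$ equations, each of which either sets a coordinate to zero or has the form $\ip{a_l}{v}=b_l\pm\tau$ with $\tau\in\mathcal T$. For positive weights, the function $\sum_l\omega_l\bar\rho(b_l-\ip{a_l}{v})$ is minimized at a basic point. Indeed, given $v$, bound each residual by the threshold assigned to it at $v$, if there is one. This defines a nonempty polyhedron on which the function is no larger than at $v$, and a minimal face of this polyhedron contains a basic point.

Fix $r$, $(i_l)$ and $(\omega_l)$. Let $\theta=(\theta_1,\ldots,\theta_s)\in(\R^r)^s$ be variables, which stand for the sampled rows of $U$. By Cramer's rule, we can form the following ordered lists of vectors of rational functions of $\theta$.
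\begin{itemize}
\item $\mathcal V_j$ lists the basic points for the data $(\theta_l,M_{i_lj})$ with $i_l\in\Omega_j$.
\item $\mathcal U_i$ lists the basic points for the data $(v,M_{ij})$ with $(i,j)\in\Omega$ and $v\in\mathcal V_j$.
\end{itemize}
A member is \emph{defined} at $\theta$ if all systems used to form it are nonsingular there. Let $\mathcal Q$ consist of the numerators and denominators of the determinants of these systems, and of the functions
\[
M_{i_lj}\pm\tau-\ip{\theta_l}{v},\qquad M_{ij}\pm\tau-\ip{u}{v},
\]
where the entries of $M$ are observed, $\tau\in\mathcal T$, $u\in\mathcal U_i$ and $v\in\mathcal V_j$. Since $r\le d$ and $s,|\mathcal T|\le N^{O(1)}$, the family $\mathcal Q$ has $N^{O(1)}$ polynomials, each of degree $O(1)$ and bit length $N^{O(1)}$.

\begin{algorithm}[ht]
\caption{Approximation scheme for problem (\ref{red})}\label{alg}
{\bf Initialization:} Compute $t$, $g$ and $s$. Set $Z^0=0$. For each $r\in[d]$, perform Steps 1--3.\\
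{\bf Step 1:} For all $(i_l)\in[m]^s$ and $(\omega_l)\in[m]^s$, compute one point $\theta$ for each realizable sign vector of $\mathcal Q$.\\
{\bf Step 2:} At each such point, let $v_j$ be the first defined member of $\mathcal V_j$ that minimizes $\sum_{l:i_l\in\Omega_j}\omega_l\bar\rho(M_{i_lj}-\ip{\theta_l}{v})$. Then let $u_i$ be the first defined member of $\mathcal U_i$ that minimizes $\sum_{j:(i,j)\in\Omega}\bar\rho(M_{ij}-\ip{u}{v_j})$.\\
{\bf Step 3:} Keep a pair $(U,V)$ with the smallest $\bar\Psi(UV^\T)$. For (\ref{L}) and (\ref{MC}), round it to rational factors, changing $\Psi$ by at most $\delta/2$. Set $Z^r=UV^\T$.\\
{\bf Output:} A matrix $Z^r$, $0\le r\le d$, that minimizes $\Psi(Z^r)+\mu r$, together with the best $S$ for it.
\end{algorithm}

\begin{theorem}\label{main}
Fix $d\ge1$ and $\varepsilon\in(0,1)$. For every pattern, all rational data and all positive rational parameters, Algorithm \ref{alg} returns a feasible point of (\ref{L}), (\ref{MC}) or (\ref{I}) whose value is at most $1+\varepsilon$ times the optimal value. The output is rational for (\ref{L}) and (\ref{MC}), and real algebraic for (\ref{I}). The number of bit operations is
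\[
N^{O(s)}\le\exp\big(O(g\log^4N)\big),
\]
with $g$ and $s$ as in (\ref{gdef}) and (\ref{size}).
\end{theorem}
\begin{proof}
Fix $r\in[d]$ and let $c_r:=\inf\{\Psi(Z):\rank(Z)\le r\}$. Take any factors $U^*,V^*$ with $r$ columns and $c:=\Psi(U^*V^{*\T})\le\Psi(0)$. Let $(i_l)$ and $(\omega_l)$ be given by Proposition \ref{samp}. Let $(U',V')$ be the pair that Step 2 would produce at $\theta^*:=(u^*_{i_1},\ldots,u^*_{i_s})$.

Each $v'_j$ minimizes its step loss over $\R^r$. So (\ref{step}) gives $\psi_j(v'_j)\le(1+\xi)\psi_j(v^*_j)+sm\delta_0$. By Proposition \ref{samp},
\[
\Psi(U^*V'^\T)\le(1+25\xi)c+\delta/4\le2\Psi(0)+1 .
\]
Hence (\ref{step}) applies to all observed residuals of $U^*V'^\T$, and
\[
\bar\Psi(U'V'^\T)\le\bar\Psi(U^*V'^\T)\le(1+\xi)\Psi(U^*V'^\T)+mn\delta_0\le(1+\varepsilon)c+\delta/2 .
\]
The signs of $\mathcal Q$ determine which members of the lists are defined, all choices in Step 2, and the resulting value of $\bar\Psi$. Step 1 finds a point with the same signs as $\theta^*$, so the algorithm attains this value. Letting $c$ tend to $c_r$ and allowing for the rounding, we obtain $\Psi(Z^r)\le(1+\varepsilon)c_r+\delta$. Since $\delta\le\varepsilon\mu r$,
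\[
\Psi(Z^r)+\mu r\le(1+\varepsilon)(c_r+\mu r).
\]
This also holds for $r=0$, with $c_0=\Psi(0)$. The optimal value of (\ref{red}) is $\min_r(c_r+\mu r)$, which proves the approximation guarantee.

Next, we bound the time. Since $t=O(g)$, exhaustive search computes $t$ and then $g$ in time $N^{O(g)}$. There are $m^{2s}$ choices in Step 1. For $P$ integer polynomials of degree at most $D$ and bit length $B$ in $k$ variables, the algorithm of \cite{BPR} computes all realizable sign vectors, and a real algebraic point for each, in $(PD)^{O(k)}B^{O(1)}$ bit operations. Here $k=rs$, so this is $N^{O(s)}$. The points have representations of degree and bit length $N^{O(s)}$. The same holds for the entries of the factors, which can therefore be approximated to the required precision in time $N^{O(s)}$. Finally, $\nu$, $\log(2m)$ and $\log K_0$ are all $O(\log N)$, so $s=O(g\log^3N)$.
\end{proof}

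If $t$ is bounded, then $s=O(1)$ for (\ref{MC}) and (\ref{I}). This gives the following statement.

\begin{corollary}
For fixed $d$, problems (\ref{MC}) and (\ref{I}) have polynomial-time approximation schemes on every class of patterns with bounded $t(\Omega)$. All three problems have quasi-polynomial-time approximation schemes when $t(\Omega)$ is polylogarithmic in $N$.
\end{corollary}

A \emph{random pattern of rate $p$} contains each element of $[n]\times[n]$ independently with probability $p$.

\begin{corollary}\label{rand}
Fix $d$ and $\varepsilon$. With probability at least $1-n^{-2}$, a random pattern of rate $p$ is such that Algorithm \ref{alg} takes time $\exp(O(p^{-1}\log^5N))$ for all data and parameters.
\end{corollary}
\begin{proof}
For $k=\lceil4p^{-1}\ln n\rceil$, a union bound gives $\mathbb P(h\ge k)\le n^{2k}e^{-pk^2}\le n^{-2}$. Outside this event, $g\le k$.
\end{proof}

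\begin{remark}
The output comes with factors that have $r$ columns, so the guarantee also holds for the column-sparse factorization problem (F) of \cite{LBT}, with the squared loss and no box constraint. For $\rho_{\rm I}$ with $\alpha=1$, the values of $\Psi$ are integers and $\delta<1$. Hence $Z^d$ is an exact completion of rank at most $d$ whenever one exists.
\end{remark}

\section{Lower bounds under random sampling}\label{s4}
In this section, we show how far Corollary \ref{rand} can be improved. We use the randomized form of the exponential time hypothesis \cite{IPZ}.

\begin{assumption}\label{eth}
No bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $2^{o(k)}$.
\end{assumption}

\begin{definition}
An algorithm is a $\Gamma$-approximation at rate $p=p(n)$ if, for all large $n$, a random pattern of rate $p$ has the following property with probability at least $1/2$. For all data and positive parameters whose entries have $O(\log n)$ bits, the algorithm returns a rational feasible point within a factor $\Gamma$ of optimal. A randomized algorithm need only succeed with probability $1/2$ on each such input.
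\end{definition}

Both reductions place a hard instance on a submatrix of the random pattern and set all other observed entries to zero. This does not change the optimal value. Indeed, restricting a feasible point to the submatrix does not increase its value, and extending one by zeros preserves its value.

\subsection{Polynomially small sampling rates}
We use a standard consequence of the quasi-linear PCP theorem \cite{Dinur} and linear-size reductions \cite{PY}; see also \cite{FLP}. There are constants $D$ and $\zeta>0$ such that, under Assumption \ref{eth}, the following problem has no randomized algorithm with running time $\exp(k^a)$ for any $a<1$: given a graph with $k$ vertices and maximum degree at most $D$, find a cut whose size is within $\zeta k$ of the maximum.

\begin{theorem}\label{low1}
There is $\varepsilon_0>0$ such that, under Assumption \ref{eth}, the following holds for all $0<\gamma'<\gamma<1$. Problem (\ref{L}) with $d=1$ has no $(1+\varepsilon_0)$-approximation at rate $n^{-\gamma}$ that runs in time $\exp(n^{\gamma'})$.
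\end{theorem}

Here and below, the constants $\gamma$ and $p$ that specify a rate are taken to be rational, so that the pattern can be sampled with negligible error.

\begin{proof}
Take a graph as above. Let $n=\lceil(k\ln k)^{1/\gamma}\rceil$ and $p=n^{-\gamma}$, so that $kp$, $k/n$ and $1/(np)$ tend to zero. Draw $\Omega$ and view it as a bipartite graph between rows and columns. Identify the vertices of the given graph with the first $k$ rows, called terminals.

Fix an even $\ell$ with $\ell(1-\gamma)>1$. A \emph{route} for an edge $e$ is a path of length $\ell$ in the complete bipartite graph that joins the ends of $e$ and has no terminal as an inner vertex. Let $X_e$ count the routes for $e$ that lie in $\Omega$. Its mean is $\bar\mu=(1-o(1))n^{\ell-1}p^\ell\to\infty$.

Consider pairs of distinct routes for edges $e$ and $e'$, possibly equal, that share $v\ge1$ inner vertices and $w$ edges. The expected number of such pairs in $\Omega$ is $O(\bar\mu^2n^{-v}p^{-w})$. The shared edges form disjoint paths, each containing at most one terminal. So $w\le v$, and $w\le v-1$ if $e$ and $e'$ are disjoint. The expectation is therefore
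\begin{equation}\label{overlap}
O(\bar\mu^2/(np))\ \text{ in general},\qquad O(\bar\mu^2/n)\ \text{ if }e\cap e'=\emptyset .
\end{equation}
With $e=e'$, Chebyshev's inequality gives $X_e\ge\bar\mu/2$ with probability $1-o(1)$.

For each $e$ with $X_e\ge\bar\mu/2$, independently choose one of its routes in $\Omega$ uniformly at random. Call $e$ \emph{bad} in any of the following cases:
\begin{itemize}
\item[(a)] it has no chosen route;
\item[(b)] its route shares an inner vertex with another chosen route;
\item[(c)] an edge of $\Omega$ outside its route joins an inner vertex of that route to a terminal or to an inner vertex of a chosen route.
\end{itemize}
Given $\Omega$, a route is chosen with probability at most $2/\bar\mu$. By (\ref{overlap}), case (b) has probability $O(1/(np)+k/n)$. If (c) holds but (b) does not, the extra edge lies on neither of the routes involved. It contributes a factor $p$, so this case has probability $O(kp)$. Hence, with probability $1-o(1)$, only $o(k)$ edges are bad. The terminals and the routes of the other, good, edges form an induced subgraph of $\Omega$.

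On each good route, set one entry of $M$ to $-1$ and the others to $1$. Set all remaining observed entries to zero, and take $\beta=1/2$ and $\lambda=1/4$. By (\ref{red}),
\[
2\min_SF_0(Z,S)=\sum_{(i,j)\in\Omega}\min\{(M_{ij}-Z_{ij})^2,1\}+\rank(Z).
\]
Suppose a maximum cut leaves $b$ edges uncut. Give the terminals the signs of this cut and propagate signs along the good routes. A route can be fitted exactly if its edge is cut, and with one wrong entry otherwise. So twice the optimal value is at most $b+1$.

Conversely, let $Z=xy^\T$ and take the signs of $x$ and $y$, counting zero as positive. The route of each uncut good edge contains an entry with $M_{ij}x_iy_j\le0$, which contributes $1$ to the sum above. A $(1+\varepsilon_0)$-approximate solution therefore gives a cut that leaves at most $(1+\varepsilon_0)(b+1)+o(k)$ edges uncut. Since $b\le Dk/2$, this is at most $b+\zeta k$ for $\varepsilon_0=\zeta/D$ and large $k$.

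One trial succeeds with probability at least $1/4-o(1)$, and we keep the best cut from a constant number of trials. The total time is $\exp(k^{\gamma'/\gamma+o(1)})$, a contradiction.
\end{proof}

\subsection{Constant sampling rates}
At a constant rate, we can prescribe the pattern on $k=\Theta(\log n)$ rows. A lower bound of the form $2^{\Omega(k)}$ is then only polynomial in $n$. We therefore store about $\log k$ bits in each row. Grouping vertices in this way is standard for slightly superexponential lower bounds \cite{LMS}. The main task is to test the stored values without adding a row for each test.

\begin{proposition}\label{gad}
Given a graph with $n_0$ vertices and $O(n_0)$ edges, where $n_0$ is large, one can construct in polynomial time an integer $z$ and a partially observed matrix with the following properties, where $k=z^{20}=\Theta(n_0/\log n_0)$.
\begin{itemize}
\item[(i)] There are at most $6k$ rows, and the entries have $O(\log z)$ bits. Each column observes at most five rows, and at most four columns observe the same set of rows.
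\item[(ii)] If the graph is 3-colorable, some matrix of rank at most $4$ has total squared error at most $1/z$ on the observed entries.
\item[(iii)] If some matrix of rank at most $4$ has total squared error less than $1/100$, the graph is 3-colorable.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\ell$ be the least integer with $\ell\,3^{20\ell}\ge n_0$. Put $z=3^\ell$, $k=z^{20}$, $R=z^{23}$ and $\vartheta=z^{-41}$. Split the vertices into $k$ groups of size at most $\ell$. A number in $\{0,\ldots,z-1\}$ encodes a coloring of a group by its ternary digits.

\emph{Rows.} Each row has a nominal vector in $\R^4$. There are four \emph{frame} rows with vectors $e_1,\ldots,e_4$, and one \emph{scale} row with vector $\vartheta e_4$. Let $b_1,b_2,b_3$ be the unit vectors of $\R^3$ and $b_4=-b_1-b_2-b_3$. A row of \emph{type} $a$ and \emph{value} $x$ has vector $(b_a,\vartheta x)$. Each group $q\in[k]$ has two \emph{variable} rows, $X_q$ of type 1 and $Y_q$ of type 2, whose values are free. The remaining rows have fixed values:
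\begin{itemize}
\item $X_0$ of type 1 and $Y_0$ of type 2, both of value $0$;
\item rows of type 3 with values $-c_1$, for the integers $0\le c_1<k$;
\item rows of type 4 with values $-kc_2$, for the integers $-k\le c_2<k$.
\end{itemize}
Each integer $c\in[-k^2,k^2)$ has a unique expression $c=c_1+kc_2$, and so selects one row of type 3 and one of type 4. There are $5k+7\le6k$ rows.

\emph{Tests.} A test is a triple $(X,Y,\mathcal A)$ of a type 1 row, a type 2 row and a set of integers. Below, $a$ and $b$ range over $\{0,\ldots,z-1\}$. For each group $q$, use the tests $(X_q,Y_0,\{10Ra\})$ and $(X_0,Y_q,\{10Rzb\})$. For each ordered pair $(q,q')$ of equal or adjacent groups, use
\[
\big(X_q,\ Y_{q'},\ \{10R(a+zb):(a,b)\text{ is allowed}\}\big).
\]
For $q=q'$, allowed means that $a=b$ encodes a proper coloring of the group. For $q\ne q'$, it means that no edge between the two groups is monochromatic. The number of tests is $O(k\ell)$, which is at most $z^{21}$.

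\emph{Columns.} There are three kinds.
\begin{itemize}
\item[(C1)] Four columns observe only the frame rows, with data $e_1,\ldots,e_4$.
\item[(C2)] For each non-frame row and each $l\in[4]$, one column observes the frame and that row, with data $w(e_l,y)$. Here $w=z^{82}$ and $y$ is the $l$-th nominal coordinate of the row. The exception is $l=4$ for a variable row, where $w=z^2$ and $y=0$.
\item[(C3)] For each test $(X,Y,\mathcal A)$ and each integer $c\in[-k^2,k^2)$ with $\operatorname{dist}(c,\mathcal A)\ge R$, one column observes $X$, $Y$, the two rows selected by $c$, and the scale row. Its data are $f=(1,0,0,0,0)$.
\end{itemize}
This proves (i).

For a given left factor $U$, the least squared error of a column is the squared distance from its data to the range of the observed submatrix of $U$. Suppose the frame rows of $U$ are $e_1,\ldots,e_4$. For a column (C2) whose fifth row is $u$, this range has normal vector $(u,-1)$. The least error is
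\begin{equation}\label{pin}
w^2(u_l-y)^2/(1+\|u\|^2).
\end{equation}
For a column (C3) with nominal rows, where $X$ and $Y$ have values $x$ and $y$, the normal vector is $(1,1,1,1,c-x-y)$. The least error is
\begin{equation}\label{bump}
1/\big(4+(x+y-c)^2\big).
\end{equation}

(ii) Let $a_q$ encode a proper coloring on group $q$. Use the nominal vectors, with values $10Ra_q$ for $X_q$ and $10Rza_q$ for $Y_q$. These values are at most $10z^{25}$. By (\ref{pin}), the columns (C1) and (C2) have total error at most $2k\,z^4(10\vartheta z^{25})^2=200z^{-8}$. Every test has $x+y\in\mathcal A$. By (\ref{bump}), its columns have total error at most $2\sum_{j\ge R}j^{-2}\le4/R$. The overall error is at most $200z^{-8}+4z^{-2}\le1/z$.

(iii) Write the matrix as $UV^\T$ with four columns in each factor. The frame rows of $U$ are independent, since otherwise the columns (C1) have total error at least $1$. After changing the factorization, they are $e_1,\ldots,e_4$.

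Let $u$ be another row and $\bar u$ its nominal vector, taken with value $0$ for a variable row. By (\ref{pin}), $\|u-\bar u\|^2\le z^{-4}(1+\|u\|^2)/100$. Since $\|\bar u\|\le2$, this gives $\|u\|\le3$. Using (\ref{pin}) again, each coordinate with weight $z^{82}$ is within $z^{-82}$ of its nominal value. For a variable row, define its value as $u_4/\vartheta$. It has absolute value at most $z^{39}$.

We claim that every test satisfies
\begin{equation}\label{pass}
\operatorname{dist}(x+y,\mathcal A)\le R,
\end{equation}
where $x$ and $y$ are the values of its rows. Let $c$ be an integer nearest to $x+y$, so that $|c|<k^2$. If (\ref{pass}) fails, then $\operatorname{dist}(c,\mathcal A)\ge R$ and the column (C3) for $c$ is present. Let $A$ and $A'$ be the $5\times4$ matrices of its nominal and actual rows, with the last coordinate divided by $\vartheta$. Their entries differ by at most $z^{-41}$. Rows $1,2,3,5$ of $A$ form a unit triangular matrix whose inverse has norm at most $2z^{39}$. Hence, for every $v$,
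\[
\|(A'-A)v\|\le5z^{-41}\|v\|\le10z^{-2}\|Av\|\le\|Av\|/10 .
\]
By assumption, $\|A'v-f\|<1/10$ for some $v$. Then $\|Av\|\le11/9$ and $\|Av-f\|<1/4$. However, (\ref{bump}) gives $\|Av-f\|^2\ge1/5$. This contradiction proves (\ref{pass}).

By (\ref{pass}), the value of $X_q$ is within $R$ of $10Ra_q$, and that of $Y_q$ is within $R$ of $10Rza'_q$, for some $a_q,a'_q\in\{0,\ldots,z-1\}$. For each tested pair $(q,q')$, the number $10R(a_q+za'_{q'})$ is then within $3R$ of $10R(a+zb)$ for some allowed $(a,b)$. This forces $(a_q,a'_{q'})=(a,b)$. Thus $a_q=a'_q$ for all $q$, and these numbers encode a proper coloring.
\end{proof}

\begin{theorem}\label{low2}
Let $p\in(0,1)$ be a constant. Under Assumption \ref{eth}, neither (\ref{L}) nor (\ref{MC}) with $d=4$ has a $(\log n)^{1/21}$-approximation at rate $p$ that runs in time $n^{o(\log\log n)}$.
\end{theorem}
\begin{proof}
By \cite{IPZ}, Assumption \ref{eth} excludes time $2^{o(n_0)}$ for 3-colorability of graphs with $n_0$ vertices and $O(n_0)$ edges. Apply Proposition \ref{gad} to such a graph, and let $k'\le6k$ be the number of rows. Put $n=\lceil(2/(1-p))^{6k}\rceil$ and draw $\Omega$.

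For a set $J\subseteq[k']$ with $|J|\le5$, the number of columns with $\Omega_j\cap[k']=J$ is binomial with mean at least $np^5(1-p)^{6k}\ge p^52^{6k}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every such $J$ occurs at least four times. By Proposition \ref{gad}(i), we can then place the instance on a submatrix of $\Omega$ and pad it with zeros. Take $\beta=1$ and $\lambda=1/z$.

If the graph is 3-colorable, the optimal value is at most $1/(2z)+8/z\le9/z$. Since $\log n=\Theta(z^{20})$, a $(\log n)^{1/21}$-approximate solution has value less than $1/200$ for large $z$. Conversely, a point of value less than $1/200$ has $S=0$ and squared error less than $1/100$, so it certifies 3-colorability.

A constant number of trials therefore decides 3-colorability with bounded error. The time is $n^{O(1)}+n^{o(\log\log n)}=2^{o(k\log k)}=2^{o(n_0)}$, a contradiction.
\end{proof}

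\section{Conclusions}\label{s5}
At fixed rank, the rank and $\ell_0$ regularized RPCA model can be solved to any fixed relative accuracy on arbitrary data, in a time controlled by the triangular and unobserved submatrices of the observation pattern. Under the randomized exponential time hypothesis, the worst-case cost over data for random patterns of rate $n^{-\gamma}$ is $\exp(n^{\gamma+o(1)})$, at rank one and sufficiently fine accuracy. At a constant rate below one and rank four, it is superpolynomial and at most quasi-polynomial.

The algorithm is a complexity bound and is not intended for computation. We have not determined the exact exponent at constant rates, or whether (\ref{L}) has a polynomial-time scheme on all patterns with bounded $t(\Omega)$. The lower bounds also leave open the case in which the data are fixed before the pattern is drawn.

\end{document}
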